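# Exact Recovery of Clear-Cut Label Flips: A Sharp Margin Threshold in the Linear-Index Preference Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Reliability-Weighted Direct Preference Optimization (RW-DPO) tries to identify flipped preference labels, and its analysis points to margins of order $\log n$ as the limit of what one annotation per comparison can reveal. We determine the limit when the preference is unknown and flips are confined to clear-cut comparisons. The model is a linear Bradley–Terry model in fixed dimension $p\ge3$, with bounded features having a regular density and signal strength $\log n\ll\kappa\le n$. An adversary flips at most a fixed fraction $\rho$ of the labels, all at true margins of at least $t$. We prove that exact recovery of the flips has the sharp threshold
$$t^*=\max\Big\{\log\frac n\kappa,\ C_\rho\,\kappa\sqrt{\frac{\log n}{n}}\Big\},$$
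with an explicit design-dependent constant $C_\rho$. The $\log n$ scale is therefore correct exactly when $\kappa=O(\sqrt{n\log n})$. Above the threshold, an estimator given the separation $t/\kappa$ recovers every flip with no initial fit, even if most labels are flipped. Below it, when the second term dominates, every estimator is essentially no better than flagging nothing, with worst-case probability at least $\frac12-o(1)$. We also find the sharp threshold given an initial fit of known worst-case accuracy, and give an example in which a fixed number of RW-DPO passes fails far above it.

## 1 Introduction

Direct Preference Optimization (Rafailov et al., 2023) learns from pairwise comparisons, some of which are reported in the wrong order. A reversed label on a close call looks like ordinary Bradley–Terry noise. The flips that one can hope to list exactly are the *clear-cut* ones, whose true margin is large.

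Luo, Kesireddy and Vallepu (2026) study flip recovery for their method RW-DPO, and their results leave two gaps. Their information limit treats the preference parameter as known, so it does not measure the cost of learning it from corrupted labels. Their exact-recovery guarantee for clear-cut flips needs an initial fit with angular error $\delta_0\to0$, and flips at distance of order $(\log n/\kappa+\delta_0)^{1/2}$ from the true decision boundary. They also observe that flipping a wedge between two directions makes the wrong one appear correct.

We close both gaps. The adversary cannot touch a thin slab around the true boundary. Any rival direction has its own slab, and the two slabs cross. The few comparisons in the crossing are unflipped under both explanations, so they can decide between them however many other labels are corrupted. Recovery breaks down when the adversary can find a rival for which these deciding comparisons are absent.

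Our contributions, all in fixed dimension $p\ge3$ under Assumptions 1 and 2, are:

1. **A sharp information limit** (Section 6.1) for every flip budget and initial accuracy that are large compared with $1/n$. It contains a geometric term that is absent when the parameter is known.
2. **An estimator attaining it** (Sections 5 and 6.2), which is given the separation, needs no initial fit and tolerates a majority of flips.
3. **A limit of reweighting** (Section 6.3): an example in which a fixed number of RW-DPO passes misses almost every flip although all are recoverable.

## 2 Related work

**Table 1.** Guarantees for flip recovery. Here $|v_i|$ is the distance of comparison $i$ from the true boundary, and $b$ is a lower bound on this distance over the flips.

| Result | Information about the direction | Separation | Conclusion |
|---|---|---|---|
| Luo et al., Theorem 1 | known | $\lvert v_i\rvert\gtrsim\log n/\kappa$ for all $i$ | exact recovery |
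| Luo et al., Theorem 3(a) | error $\delta_0\to0$ | none | flags correct where $\lvert v_i\rvert\gtrsim\log n/\kappa+\delta_0$ |
| Luo et al., Corollary 2 | error $\delta_0\to0$ | $b\gtrsim(\log n/\kappa+\delta_0)^{1/2}$ | exact recovery |
| **Theorem 2** | optional | $b\ge(1+\epsilon)b^*$, see (3) | exact recovery |
| **Theorem 1** | optional | $b\le(1-\epsilon)b^*$ | impossible |

**Robust preference learning.** Chowdhury et al. (2024) correct the DPO loss for a known flip rate. Bukharin et al. (2024) estimate sparse per-comparison shifts, with a mean squared error bound that vanishes when the corrupted fraction does. Yang et al. (2026) bound the effect of adversarial flips on trimmed DPO without identifying them. The closest work is Luo et al. (2026), from which we take the model and the notion of clear-cut contamination. Their converse applies when a fixed share of the margins is bounded.

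**Logistic regression and halfspaces.** Estimation from clean labels with a growing signal is studied by Hsu and Mazumdar (2024), Chardon et al. (2024) and Chen and Mazumdar (2026). With a fraction $\rho$ of unrestricted flips, localization near the boundary gives error $O(\rho)$ for isotropic log-concave designs (Awasthi et al., 2017). Massart noise permits consistency by keeping every flip probability below one half (Massart and Nédélec, 2006). Shen (2024) tolerates a constant rate of malicious noise under assumptions that include a margin for the clean points. Here the margin condition is on the flips, and flips may outnumber correct labels.

**Techniques.** Estimation by pairwise tests goes back to Le Cam and Birgé; see Birgé (2006). Splitting a disagreement region between two hypotheses is a standard lower-bound device (Kearns and Li, 1993). The logarithm in our geometric term arises as in random covering problems (Janson, 1986). We control a data-dependent choice of rival by comparison with a planted model, an idea from random constraint satisfaction (Achlioptas and Coja-Oghlan, 2008).

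## 3 Background: the linear-index model and RW-DPO

Comparison $i\le n$ has features $\phi_i\in\mathbb R^p$. The true parameter is $\theta^*=\kappa\vartheta$ with $\|\vartheta\|=1$. With $v_i=\phi_i^\top\vartheta$, the true margin is $\kappa v_i$. Given the features, the clean labels $\widetilde Y_i\in\{\pm1\}$ are independent with
$$\mathbb P(\widetilde Y_i=1)=\sigma(\kappa v_i),\qquad \mathbb E\,\widetilde Y_i=g(\kappa v_i),$$
where $\sigma$ is the logistic function and $g(t)=\tanh(t/2)$. Comparison $i$ is a *Bradley–Terry error* if $\widetilde Y_iv_i<0$. The reported label is $Y_i=-\widetilde Y_i$ on the flip set $\mathcal F^*$ and $Y_i=\widetilde Y_i$ elsewhere.

RW-DPO, in the form analysed by Luo et al., alternates two steps from an initial fit $\theta^{(0)}$. It first chooses weights $w^{(k)}\in[0,1]^n$, and for all tuning constants these satisfy
$$w_i^{(k)}=1\quad\text{whenever }Y_i\phi_i^\top\theta^{(k-1)}>0. \tag{1}$$
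It then refits over a ball of radius $R_n\ge\kappa$:
$$\theta^{(k)}\in\arg\min_{\|\theta\|\le R_n}L_n(\theta;w^{(k)}),\qquad L_n(\theta;w)=-\frac1n\sum_i\log\Big[\tfrac12+\big(w_i-\tfrac12\big)g(Y_i\phi_i^\top\theta)\Big]. \tag{2}$$

## 4 A contamination model with clear-cut flips

A *frame* is an orthonormal pair $(a,e)$ in $\mathbb R^p$. Let $f_{a,e}$ be the density of $(\phi^\top a,\phi^\top e)$.

**Assumption 1 (Design and signal).**

1. The dimension $p\ge3$ is fixed. The $\phi_i$ are i.i.d. from a fixed law with a bounded density and $\|\phi_i\|\le1$.
2. The map $(a,e,y)\mapsto f_{a,e}(y)$ is continuous, and $f_{a,e}(0)>0$ for every frame.
3. The signal $\kappa=\kappa_n$ satisfies $\kappa/\log n\to\infty$ and $\kappa\le n$.

This implies Assumption 1 of Luo et al. It covers their example, the uniform law on the unit ball. It also covers every continuous density supported in the ball and positive at the origin, symmetric or not.

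**Assumption 2 (Clear-cut contamination and initial fit).** A separation $b\ge0$, a budget $\rho\in(0,1]$ and an accuracy $\delta_0\in(0,\pi]$ are given, and may depend on $n$. An adversary chooses a flip set and a unit vector $u_0$ with
$$\mathcal F^*\subseteq\{i:|v_i|\ge b\},\qquad|\mathcal F^*|\le\rho n,\qquad\angle(u_0,\vartheta)\le\delta_0 .$$
The estimator observes $u_0$ and $(\phi_i,Y_i)_{i\le n}$. With $\Delta=\min\{\rho,\delta_0\}$, we assume $n\Delta\to\infty$.

The choice $\rho=1$ removes the budget, and $\delta_0=\pi$ removes the initial fit. As in Luo et al., only the angle of the initial fit is restricted.

An adversary is *label-blind* if it uses only $\theta^*$, the features and independent randomness. Our lower bounds use label-blind adversaries. Our upper bound also allows the adversary to see the clean labels.

**The threshold.** For unit vectors $u,u'$, let $D(u,u')$ be the probability that $\phi^\top u$ and $\phi^\top u'$ have opposite signs. Let $J(u,u')$ be their joint density at the origin, with $J=\infty$ if $u'=\pm u$. Put
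$$J^*=\min\{J(u,u'):\ D(u,u')\le2\rho,\ \angle(u,u')\le2\delta_0\},$$
and let $\delta^*$ be the angle of a minimizing pair. Define
$$b_{\rm noise}=\frac{\log(n/\kappa)}{\kappa},\qquad b_{\rm geo}=\sqrt{\frac{(p-2)\log(n\Delta)}{4nJ^*}},\qquad b^*=\max\{b_{\rm noise},b_{\rm geo}\}. \tag{3}$$
Lemma 1 gives $\delta^*\asymp1/J^*\asymp\Delta$, so $b_{\rm geo}\asymp\sqrt{\Delta\log(n\Delta)/n}$. For the uniform design, $D(u,u')=\angle(u,u')/\pi$ and $f_{a,e}(0)=p/(2\pi)$, so
$$\delta^*=\min\{2\pi\rho,\,2\delta_0,\,\pi/2\},\qquad J^*=\frac{p}{2\pi\sin\delta^*}. \tag{4}$$

## 5 Method: voting on shared close calls

Comparison $i$ is a *witness* for the pair $(u,u')$ if
$$|\phi_i^\top u|<b,\qquad|\phi_i^\top u'|<b,\qquad(\phi_i^\top u)(\phi_i^\top u')<0 .$$
If either direction is the true one, no witness is flipped. We say that $u$ *beats* $u'$ if a strict majority of their witnesses have $Y_i\phi_i^\top u>0$. Two directions cannot beat each other.

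**Algorithm 1 (Witness tournament).** The inputs are the data, $u_0$, $b$, $\rho$, $\delta_0$ and a constant $\gamma\in(0,\frac12)$.

1. Let $\mathcal U$ be the set of unit vectors $u$ with $\angle(u,u_0)\le\delta_0$ and $\#\{i:Y_i\phi_i^\top u\le-b\}\le\rho n$.
2. Choose $\hat u\in\mathcal U$ that beats every $u\in\mathcal U$ with $\angle(u,\hat u)>\gamma b$. If there is none, set $\hat u=u_0$.
3. Return $\hat u$ and $\widehat{\mathcal F}=\{i:Y_i\phi_i^\top\hat u\le-(1-\gamma)b\}$.

The conditions are semialgebraic, so a measurable choice exists. The algorithm uses neither $\kappa$ nor the design law. It is an exhaustive search, meant to establish attainability.

## 6 Theoretical analysis

We first show what no estimator can do, then that Algorithm 1 matches this limit, and finally that reweighting falls short of it. Supporting lemmas are in Appendix A and proofs in Appendix B. The symbol $\oplus$ denotes symmetric difference.

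### 6.1 Information limit with an unknown direction

**Theorem 1 (Sharp lower bound).** *Let Assumptions 1 and 2 hold, fix $\epsilon\in(0,1)$, and suppose $b\le(1-\epsilon)b^*$. For every estimator, even one that knows $\kappa,b,\rho,\delta_0$ and the design, there are a direction and a label-blind adversary with*
$$\mathbb P(\widehat{\mathcal F}\ne\mathcal F^*)\ge\tfrac12-o(1).$$
*More precisely:*

*(a) (noise regime) Suppose $b_{\rm noise}\ge b_{\rm geo}$. For every $\vartheta$ there is a label-blind adversary against which $\mathbb P(\widehat{\mathcal F}=\mathcal F^*)\to0$ for every estimator, even one given $\theta^*$.*

*(b) (geometric regime) Suppose $b_{\rm geo}\ge b_{\rm noise}$. There are a prior on $\vartheta$ and a label-blind adversary such that $|\mathcal F^*|\asymp n\Delta$ with probability tending to one, and every estimator $(\hat u,\widehat{\mathcal F})$ satisfies*
$$\mathbb P\big\{|\widehat{\mathcal F}\oplus\mathcal F^*|\ge(1-\epsilon)|\mathcal F^*|\big\}\ge\tfrac12-o(1),\qquad\mathbb P\big\{\angle(\hat u,\vartheta)\ge(1-\epsilon)\delta^*/2\big\}\ge\tfrac12-o(1).$$

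Flagging nothing makes exactly $|\mathcal F^*|$ mistakes, so the failure in (b) is essentially complete. If $\rho$ is fixed and $\delta_0\to0$, then $\delta^*/2=\delta_0$ for large $n$. In regime (b), no method can then reduce the worst-case error of the initial fit by a constant factor, however many passes it makes.

The formula for $b_{\rm geo}$ reflects a balance. A rival $u$ has about $2nb^2J(\vartheta,u)$ witnesses, so it has none with probability about $e^{-2nb^2J(\vartheta,u)}$. The adversary can choose among about $(\Delta/b)^{p-2}$ essentially different crossings of the true slab. The product of these two quantities passes through one at $b\sim b_{\rm geo}$. The main step of the proof shows that a rival chosen after seeing the features is indistinguishable from a truth chosen before them.

### 6.2 Exact recovery down to the limit

**Theorem 2 (Matching upper bound).** *Let Assumptions 1 and 2 hold. Fix $\epsilon>0$ and $\gamma>0$ with $(1-2\gamma)(1+\epsilon)>1$. Suppose $b\to0$ and $b\ge(1+\epsilon)b^*$. Then Algorithm 1 satisfies*
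$$\mathbb P\big\{\angle(\hat u,\vartheta)\le\gamma b\ \text{ and }\ \widehat{\mathcal F}=\mathcal F^*\big\}\to1,$$
*uniformly over $\vartheta$ and over all adversaries, including those that see the clean labels.*

Since $b^*\to0$, a separation that does not vanish can be replaced by a smaller one that does. After reversing the labels in $\widehat{\mathcal F}$, any refit equals the corresponding clean-label fit with probability tending to one. This gives the oracle property of Luo et al. (Corollary 2) at the smallest separation that permits exact recovery.

**Corollary 1 (When $\log n$ is the right scale).** *Under Assumptions 1 and 2, fix $\rho\in(0,1]$ and take $\delta_0=\pi$. The threshold on the true margins of the flips is*
$$\kappa b^*=(1+o(1))\max\Big\{\log\frac n\kappa,\ C_\rho\,\kappa\sqrt{\frac{\log n}n}\Big\},\qquad C_\rho^2=\frac{p-2}{4J^*}.$$
*It is of order $\log n$ if and only if $\kappa=O(\sqrt{n\log n})$. For the uniform design,*
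$$C_\rho^2=\frac{\pi(p-2)}{2p}\,\sin\big(2\pi\min\{\rho,\tfrac14\}\big).$$

For the uniform design, an unlimited budget thus has the same threshold as a budget of one quarter.

A consistent initial fit does not always restore the $\log n$ scale. With $\kappa=n$, fixed $\rho$ and $\delta_0=n^{-1/2}$, formula (3) requires margins of order $n^{1/4}\sqrt{\log n}$. This is compatible with the theorems of Luo et al., whose detectable margin includes a term proportional to $\kappa\delta_0$.

### 6.3 A limit of reliability weighting

**Proposition 1 (Reweighting stays at the initial fit).** *Let Assumptions 1 and 2 hold with $\rho$ fixed, $\delta_0\to0$ and $(1+\epsilon)b^*\le b=o(\delta_0)$ for a fixed $\epsilon>0$. Fix $k_0\ge1$. There is a label-blind adversary for which the following holds with probability tending to one. For every sequence obeying (1) and (2) from $\theta^{(0)}=u_0$, and every $1\le k\le k_0$,*
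$$\angle(\theta^{(k)},\vartheta)=(1+o(1))\,\delta_0,\qquad\#\{i\in\mathcal F^*:w_i^{(k)}<1\}=o(|\mathcal F^*|).$$

The weights of contradicted comparisons are arbitrary here, so no choice of penalty or cut helps. For example, take $\kappa=\sqrt n$, $\delta_0=n^{-1/4}$ and $b=n^{-1/3}$. Then $k_0$ passes of RW-DPO leave almost every flip at full weight, while Algorithm 1 recovers them all.

## 7 Conclusion

In the fixed-dimensional linear-index model, exact recovery of clear-cut flips has two obstructions. Flips can hide among Bradley–Terry errors, or the true slab can miss every comparison that would expose a rival direction. Formula (3) gives both with their exact constants, and the witness tournament succeeds above their maximum. Growing dimension, adaptation to an unknown separation and a practical algorithm attaining the threshold remain open.

---

## Appendix A. The linear-index model: lemmas

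Constants $c,C,C_1,\dots$ are positive and depend only on the design, unless a subscript $\eta$ indicates otherwise. The values of $c$ and $C$ may change between occurrences. "With high probability" means with probability tending to one, uniformly in the fixed directions involved.

**Lemma 1 (Geometry and scales).** *Let Assumptions 1 and 2 hold. For a frame $(a,e)$ and $\delta\in[0,\pi]$, write $u_\delta=a\cos\delta+e\sin\delta$.*

*(a) Every orthogonal projection of $\phi$ of dimension at most three has density at most $C$. The function $f_{a,e}(y)$ is uniformly continuous in $(a,e,y)$, and is at least $c$ for $\|y\|\le c$.*

*(b) We have $J(a,u_\delta)=f_{a,e}(0)/\sin\delta$ and $D(a,u_\delta)=\int_0^\delta\psi_{a,e}(\omega)\,d\omega$. Here $\psi$ is uniformly continuous in $(a,e,\omega)$ and $c\le\psi\le C$.*

*(c) The minimum $J^*$ is attained, $\delta^*\le\pi/2$, and $\delta^*\asymp1/J^*\asymp\Delta$. If $\delta_0=o(\rho)$, then $\delta^*=2\delta_0$ for large $n$.*

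*(d) We have $b_{\rm geo}=o(\Delta)$ and $b^*\to0$. For large $n$, $nb_{\rm geo}\ge\sqrt{n\Delta}$ and $\kappa b^*\ge\frac14\log(n\Delta)$.*

Part (a) and the bound $\sigma(-t)\le e^{-t}$ give, for every $t\ge0$,
$$\mathbb E\,\#\{\text{Bradley–Terry errors with }\kappa|v_i|\ge t\}\le C(n/\kappa)e^{-t}. \tag{5}$$

**Lemma 2 (Distant directions disagree on many clear-cut comparisons).** *Under Assumption 1, for every $\eta\in(0,\frac12)$ there is $K_\eta$ with the following property. Let $b\ge0$ and $d\ge K_\eta b$ be deterministic with $nd\to\infty$, and fix a unit vector $a$. With high probability, every unit $u$ with $D(a,u)\ge d$ satisfies*
$$N(u):=\#\{i:|\phi_i^\top a|\ge b,\ \operatorname{sign}(\phi_i^\top a)\,\phi_i^\top u\le-b\}\ge(1-\eta)nd .$$

**Lemma 3 (The truth wins).** *Assume the hypotheses of Theorem 2, and let $G_n$ be the event that no Bradley–Terry error has $|v_i|\ge(1-2\gamma)b$. With high probability $G_n$ holds and, simultaneously for all admissible $(\mathcal F^*,u_0)$, the direction $\vartheta$ belongs to $\mathcal U$ and beats every $u\in\mathcal U$ with $\angle(u,\vartheta)>\gamma b$.*

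## Appendix B. Proofs

### Proof of Lemma 1

(a) A bounded density with bounded support has bounded marginals. The other claims follow from continuity and compactness.

(b) The map $(v,y)\mapsto(v,\,v\cos\delta+y\sin\delta)$ has determinant $\sin\delta$, which gives the formula for $J$. Polar coordinates on the double wedge give the formula for $D$, with
$$\psi_{a,e}(\omega)=\int_{-1}^1|r|\,f_{a,e}(-r\sin\omega,\,r\cos\omega)\,dr .$$
The properties of $\psi$ follow from (a).

(c) The feasible triples $(a,e,\delta)$ form a compact set, on which $J$ is continuous with values in $(0,\infty]$. Reducing an angle larger than $\pi/2$ to $\pi/2$ preserves feasibility and lowers $J$.

By (b), every feasible angle is at most $C\Delta$, and the angle $c\Delta$ is feasible. Hence $J^*\asymp1/\Delta$ and $\sin\delta^*\asymp\Delta$. If $\delta_0=o(\rho)$, the constraint on $D$ is eventually inactive and $2\delta_0<\pi/2$, so $\delta^*=2\delta_0$.

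(d) By (c), $b_{\rm geo}\asymp\sqrt{\Delta\log(n\Delta)/n}$. Together with $\kappa/\log n\to\infty$, this gives the first three claims. With $y=n/\kappa$ and $z=nb_{\rm geo}$, we have $\kappa b^*=\max\{\log y,\,z/y\}$. Considering $y\ge\sqrt z$ and $y<\sqrt z$ separately shows that this is at least $\frac12\log z\ge\frac14\log(n\Delta)$. ∎

### Proof of Lemma 2

We may assume $d\le1$. Take a great semicircle from $a$ to $-a$ through $u$, and let $\bar u$ be its point with $D(a,\bar u)=d$. Then $u=\alpha\bar u+\beta(-a)$ for some $\alpha,\beta\ge0$, and $\alpha+\beta\ge1$ by the triangle inequality. Every comparison counted by $N(\bar u)$ is therefore counted by $N(u)$.

The directions $\bar u$ with $D(a,\bar u)=d$ lie within distance $Cd$ of $a$. For fixed $\eta'>0$, this set contains an $\eta'd$-net of bounded size. If $u'$ is a net point within $\eta'd$ of $\bar u$, then $N(\bar u)$ counts every $\phi_i$ in
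$$\{x:|x^\top a|\ge b,\ \operatorname{sign}(x^\top a)\,x^\top u'\le-b-\eta'd\}.$$
This set has probability at least $d-C(b+\eta'd)$, which is at least $(1-\eta/2)d$ for small $\eta'$ and large $K_\eta$. Since $nd\to\infty$, Chebyshev's inequality and a union bound over the net finish the proof. ∎

### Proof of Lemma 3

Lemma 1(d) gives $\kappa b\to\infty$ and $nb\to\infty$. Since $n/\kappa\le e^{\kappa b/(1+\epsilon)}$, inequality (5) yields
$$\mathbb P(G_n^c)\le C\exp\Big[-\kappa b\Big\{1-2\gamma-\frac1{1+\epsilon}\Big\}\Big]\to0 .$$
On $G_n$ we have $\{i:Y_iv_i\le-b\}=\mathcal F^*$, so $\vartheta\in\mathcal U$.

Fix a small $\eta>0$ depending on $\epsilon$ and the design, and then a large $K\ge1$ depending on $\eta$. Write a rival as $u=\vartheta\cos\delta+e\sin\delta$, where $(\vartheta,e)$ is a frame. For a point $x$ of the unit ball, write $v=x^\top\vartheta$.

*Step 1: the possible rivals.* Apply Lemma 2 with $a=\vartheta$ and $d=\max\{2\rho(1+3\eta),K_\eta b\}$. On $G_n$, a comparison counted by $N(u)$ is either flipped or satisfies $Y_i\phi_i^\top u\le-b$. Thus every $u\in\mathcal U$ has $N(u)\le2\rho n<(1-\eta)nd$, and hence $D(\vartheta,u)<d$.

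If $D(\vartheta,u)<K_\eta b$, then $\sin\delta\le Kb$ for large $K$.

Otherwise $D(\vartheta,u)\le2\rho(1+3\eta)$, and $\delta\le2\delta_0$ by the triangle inequality. By Lemma 1(b), for a suitable $C_1$, reducing the angle to $(1-C_1\eta)\delta$ multiplies $D$ by at most $1-3\eta$. The resulting pair is feasible in the definition of $J^*$. Concavity gives $\sin((1-C_1\eta)\delta)\ge(1-C_1\eta)\sin\delta$, so $J(\vartheta,u)\ge(1-C_1\eta)J^*$.

Every $u\in\mathcal U$ therefore has $\sin\delta\le Kb$ or belongs to the deterministic set
$$\mathcal V=\{u:\ \sin\delta>Kb,\ J(\vartheta,u)\ge(1-C_1\eta)J^*\}.$$
A witness for $(\vartheta,u)$ is never flipped, so it votes for $\vartheta$ unless it is a Bradley–Terry error.

*Step 2: rivals with $\sin\delta\le Kb$ and $\delta>\gamma b$.* Choose a constant $r\le1/(2K)$ such that every $f_{a,e}$ is at least $c$ on the disc of radius $2r$. Take an $(r/8)$-net of bounded size in the unit sphere of $\vartheta^\perp$. For a net point $e'$, put
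$$B(e')=\{x:\ 0<v<\gamma rb/4,\ -7r/8\le x^\top e'\le-5r/8\}.$$
If $\|e-e'\|\le r/8$ and $x\in B(e')$, then $x^\top e\in[-r,-r/2]$, so $|x^\top u|\le v+Kbr<b$.

Moreover $x^\top u<0$. This is immediate if $\delta>\pi/2$. If $\delta\le\pi/2$, then $\sin\delta\ge\gamma b/2$, so $x^\top u\le v-\gamma rb/4<0$. Every point of $B(e')$ is thus a witness.

Each $B(e')$ has probability at least a constant multiple of $b$. With high probability, each therefore contains at least a constant multiple of $nb$ comparisons. By (5), the whole sample has only $O_{\mathbb P}(n/\kappa)=o_{\mathbb P}(nb)$ Bradley–Terry errors. Hence $\vartheta$ beats all these rivals with high probability.

*Step 3: a partition of $\mathcal V$.* Assume $\mathcal V$ is nonempty. Put $s_0=\sup_{\mathcal V}\sin\delta$, so that $s_0\le C/J^*\le C\Delta$, and put $s_j=s_0(1+\eta)^{-j}$. Layer $j$ consists of the $u\in\mathcal V$ with $\sin\delta\in(s_{j+1},s_j]$.

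Divide each nonempty layer into cells within which $\cos\delta$ varies by at most $\eta$ and $e$ varies by at most $\eta b/s_j$. Since $e$ ranges over a sphere of dimension $p-2$ and $s_j>b$, the number of cells per layer can be taken to be at most
$$C_\eta(\Delta/b)^{p-2}\le C_\eta(n\Delta)^{(p-2)/2}. \tag{6}$$

Fix a cell and a representative $u'$, with parameters $\delta',e'$. For $u$ in the cell, let $\lambda=\sin\delta/\sin\delta'\in[1-\eta,1+\eta]$. If $|v|<b$, then
$$|x^\top u-\lambda x^\top u'|=\big|(\cos\delta-\lambda\cos\delta')v+\sin\delta\;x^\top(e-e')\big|\le3\eta b .$$
Consequently, for every $u$ in the cell, the witness region of $(\vartheta,u)$ contains
$$I=\{x:\ |v|<b,\ -(1-4\eta)b<\operatorname{sign}(v)\,x^\top u'<-4\eta b\}$$
and is contained in
$$O=\{x:\ |v|<b,\ |x^\top u'|<2b\}.$$

*Step 4: the vote in one cell.* Put $\mu=2nb^2J(\vartheta,u')$. The inequalities defining $O$ force $|x^\top e'|\le3/K$. For large $K$ and $n$, the density of $(v,\phi^\top u')$ on $[-b,b]\times[-2b,2b]$ is therefore within a factor $1\pm\eta$ of $J(\vartheta,u')$.

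Let $X$ count the comparisons in $I$, and let $Z$ count the Bradley–Terry errors in $O$. Both are binomial, with
$$\mathbb EX\ge(1-\eta)(1-8\eta)\mu\ge(1-9\eta)\mu,\qquad\mathbb EZ\le\frac{8\mu}{\kappa b}.$$
Set $\tau=\log(1/\eta)$ and $\alpha=\eta/\tau$. For large $n$, the exponential Markov inequality gives
$$\mathbb P(X\le\alpha\mu)\le\exp\{\tau\alpha\mu-(1-e^{-\tau})\mathbb EX\}\le e^{-(1-11\eta)\mu},$$
$$\mathbb P(Z\ge\alpha\mu/2)\le\exp\{-2\mu+e^{4/\alpha}\,\mathbb EZ\}\le e^{-\mu}.$$
Outside these two events $X>2Z$, so $\vartheta$ beats every direction in the cell.

*Step 5: the union bound.* Let $\mu_0=2(1-C_1\eta)nb^2J^*$. Since $b\ge(1+\epsilon)b_{\rm geo}$,
$$\mu_0\ge(1-C_1\eta)(1+\epsilon)^2\,\frac{p-2}2\log(n\Delta).$$
In layer $j$ we have $J(\vartheta,u')\ge c/s_j\ge c(1+\eta)^jJ^*$. Together with the definition of $\mathcal V$, this gives $\mu\ge\mu_0\max\{1,c(1+\eta)^j\}$. Summing over cells and layers with (6), the failure probability is at most
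$$C_\eta(n\Delta)^{(p-2)/2}e^{-(1-11\eta)\mu_0}.$$
This tends to zero once $\eta$ is so small that $(1-11\eta)(1-C_1\eta)(1+\epsilon)^2>1$. ∎

### Proof of Theorem 1

The first assertion follows from (a) and (b) by splitting the sample sizes into two subsequences. The adversaries below are randomized. For any given estimator, fixing the direction and the random seed gives a deterministic rule with at least the same error probability.

Each adversary flips nothing if its proposed set exceeds the budget. We show that this has probability $o(1)$, so it does not affect the conclusions.

**Part (a).** Put $y=n/\kappa$. Since $y\log y=nb_{\rm noise}\ge nb_{\rm geo}\to\infty$, we have $y\to\infty$. Let
$$m=\min\{y^\epsilon,\sqrt{n\rho}\}\to\infty,\qquad t=\log(y/m)\ge(1-\epsilon)\log y\ge\kappa b .$$
The adversary sets $u_0=\vartheta$. It flips each comparison with $\kappa|v_i|\ge t$ independently with probability $q_i=\sigma(-\kappa|v_i|)$. The expected number of flips is $O(ye^{-t})=O(m)=o(n\rho)$, so the budget holds with high probability.

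Let $S=\{i:\kappa|v_i|\ge t,\ Y_iv_i<0\}$. A comparison enters $S$ either as a flip without a Bradley–Terry error, or as a Bradley–Terry error without a flip. Both have probability $q_i(1-q_i)$. Given $\theta^*$ and the data, the flip indicators on $S$ are thus independent fair coins. Every estimator therefore succeeds with probability at most $\mathbb E\,2^{-|S|}$.

The density of $v_i$ is bounded below near zero, and $(t+1)/\kappa\to0$. Hence $|S|$ is binomial with mean at least $cye^{-t}=cm\to\infty$, and $\mathbb E\,2^{-|S|}\to0$.

**Part (b).** An adversary admissible for one separation is admissible for every smaller one, so take $b=(1-\epsilon)b_{\rm geo}$. In this part constants may depend on $\epsilon$. By Lemma 1(d), $\kappa b\ge c\log(n\Delta)$ and $b=o(\Delta)$.

Fix $0<\eta\le\min\{\epsilon,\frac12\}$ with $(1+2\eta)(1+3\eta)(1-\epsilon)<1$. Put $\delta=(1-\eta)\delta^*$ and $h=b/\sin\delta$. Then
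$$h\to0,\qquad\log(1/h)=\big(\tfrac12+o(1)\big)\log(n\Delta),\qquad nbh\asymp\log(n\Delta). \tag{7}$$

*Step 1: a symmetric prior on pairs.* A uniformly random frame $(a,e)$ gives a pair $(a,u_\delta)$ at angle $\delta$. Its law is the unique orthogonally invariant law on such pairs, so it is unchanged by swapping the two directions. For a small constant $c_1$, let $\mathcal S$ be the set of pairs at angle $\delta$ with
$$D\le2\rho-c_1\eta\Delta,\qquad J\le(1+3\eta)J^* .$$
At angle $\delta$, the frame attaining $J^*$ has $D\le2\rho-c\eta\delta^*$ and $J\le J^*/(1-\eta)\le(1+2\eta)J^*$. By the uniform continuity in Lemma 1, all frames within a distance independent of $n$ of this frame give pairs in $\mathcal S$. Thus $\mathcal S$ has probability at least some $c_\eta>0$.

Let $\nu$ be the uniform law conditioned on $\mathcal S$. It is symmetric under swapping. The prior on $\vartheta$ is its marginal $\nu_1$.

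*Step 2: the region to be emptied.* For a pair $(\vartheta,\vartheta')\in\mathcal S$, write $v=x^\top\vartheta$ and $v'=x^\top\vartheta'$. Define
$$A(\vartheta,\vartheta')=\big\{x:\ \max(|v|,|v'|)<b,\ \text{ and }\ \big[\,vv'\le0\ \text{ or }\ \min(|v|,|v'|)\le\eta b\,\big]\big\}.$$
This set is symmetric in the pair. In the coordinates $(v,v')$ it has area at most $2(1+2\eta)b^2$.

If $\vartheta'=\vartheta\cos\delta+e\sin\delta$, then $\max(|v|,|v'|)<b$ forces $|x^\top e|<2h$. The density of $(v,v')$ on this square is therefore $(1+o(1))J(\vartheta,\vartheta')$, uniformly over $\mathcal S$.

Let $q(\vartheta,\vartheta')$ be the probability of $A(\vartheta,\vartheta')$, and let $\bar q=\sup_{\mathcal S}q$. Then $\bar q\to0$ and
$$n\bar q\le(1+o(1))(1+2\eta)(1+3\eta)(1-\epsilon)^2\,\frac{p-2}2\log(n\Delta).$$
By (7) and the choice of $\eta$, for large $n$,
$$\frac{n\bar q}{(1-\bar q)^2}\le(1-\epsilon)(p-2)\log(1/h). \tag{8}$$

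*Step 3: planting an empty region is undetectable.* Define a law $Q$ by drawing $(\vartheta,\vartheta')\sim\nu$, and then $n$ independent features conditioned to avoid $A(\vartheta,\vartheta')$. Let $P$ be the actual law, in which $\vartheta\sim\nu_1$ is independent of the i.i.d. features. The density of $(\vartheta,\phi_1,\dots,\phi_n)$ under $Q$ with respect to $P$ is
$$\Lambda=\int\frac{\mathbf 1\{\text{no }\phi_i\in A(\vartheta,u)\}}{(1-q(\vartheta,u))^n}\,\nu(du\mid\vartheta),\qquad\mathbb E_P\Lambda=1 .$$
We show that $\mathbb E_P\Lambda^2\to1$.

Draw $u',u''$ independently from $\nu(\cdot\mid\vartheta)$. Let $q',q''$ be the probabilities of their two regions, and $q_\cap$ that of the intersection. Then
$$\mathbb E_P\Lambda^2=\mathbb E\Big[\frac{1-q'-q''+q_\cap}{(1-q')(1-q'')}\Big]^n\le\mathbb E\exp\frac{nq_\cap}{(1-\bar q)^2}. \tag{9}$$
Let $(\vartheta,e')$ and $(\vartheta,e'')$ be the frames of $u'$ and $u''$, and let $\omega=\angle(e',e'')$. The intersection lies in
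$$\{x:\ |v|<b,\ |x^\top e'|<2h,\ |x^\top e''|<2h\}.$$
Three-dimensional marginals are bounded, so $q_\cap\le Cbh^2/\sin\omega$.

If $\sin\omega>h^{1-\epsilon/2}$, then (7) gives $nq_\cap\le Ch^{\epsilon/2}\log(1/h)\to0$. These pairs contribute at most $1+o(1)$ to (9).

For the remaining pairs, let $\beta(\vartheta)$ be the uniform measure of the unit vectors $e\perp\vartheta$ that give a pair in $\mathcal S$. A spherical cap bound gives
$$\mathbb P(\sin\omega\le r\mid\vartheta)\le Cr^{p-2}/\beta(\vartheta).$$
The law $\nu_1$ has density at most $\beta/c_\eta$ with respect to the uniform law, so $\mathbb E[1/\beta(\vartheta)]\le1/c_\eta$. Using $q_\cap\le\bar q$ and (8), these pairs contribute at most
$$C_\eta\,h^{(1-\epsilon/2)(p-2)}\,h^{-(1-\epsilon)(p-2)}=C_\eta\,h^{\epsilon(p-2)/2}\to0 .$$
Hence $\mathbb E_P\Lambda^2\to1$, and so $\mathbb E_P|\Lambda-1|\to0$.

Given $\vartheta$ and the features, the adversary draws a rival $\vartheta'$ from its conditional law under $Q$. If $\Lambda=0$, it sets $u_0=\vartheta$ and flips nothing. The resulting law of the two directions and the features is within $o(1)$ of $Q$ in total variation. We may therefore work under $Q$.

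*Step 4: the flips.* The adversary takes $u_0$ to be the midpoint of the arc from $\vartheta$ to $\vartheta'$. This is admissible because $\delta/2\le\delta_0$.

Put $v_i'=\phi_i^\top\vartheta'$, and let $v_i^\circ$ be whichever of $v_i,v_i'$ is smaller in absolute value; ties have probability zero. Define
$$M=\{i:|v_i^\circ|\ge b,\ v_iv_i'<0\},\qquad m_i=\begin{cases}0,&i\in M,\\ g(\kappa v_i^\circ),&i\notin M.\end{cases}$$
Each comparison with $|v_i|\ge b$ is flipped independently with probability
$$\frac12\Big\{1-\frac{m_i}{g(\kappa v_i)}\Big\}\in[0,1],$$
and no other comparison is flipped.

Given the directions and the features, the reported labels are independent. Their means are as follows.

- If $|v_i|\ge b$, the mean is $m_i$ by construction.
- If $|v_i|<b\le|v_i'|$, the mean is $g(\kappa v_i)=m_i$.
- If both are below $b$ in absolute value, then $v_i,v_i'$ have the same sign and $|v_i^\circ|>\eta b$, because $\phi_i\notin A(\vartheta,\vartheta')$. The mean is within $2e^{-\eta\kappa b}$ of $m_i$.

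The expected number of comparisons of the third kind is $O(nbh)=O(\log(n\Delta))$. Let $Q^\circ$ be the law in which the labels are conditionally independent with means exactly $m_i$. The law of $(\vartheta,\vartheta',\phi,Y)$ differs from $Q^\circ$ in total variation by at most
$$C\log(n\Delta)\,e^{-\eta\kappa b}\le C\log(n\Delta)\,(n\Delta)^{-c\eta}\to0 .$$
The objects $\nu$, $A$, $M$, $m_i$ and $u_0$ are all symmetric in the pair. Hence $Q^\circ$ is unchanged when $\vartheta$ and $\vartheta'$ are swapped and the observations are held fixed.

*Step 5: the number of flips.* Let
$$T=\{i\in M:Y_iv_i<0\},\qquad T'=\{i\in M:Y_iv_i'<0\}=M\setminus T .$$
Write $D=D(\vartheta,\vartheta')\asymp\Delta$. Under $Q$, given the pair, each comparison lies in $M$ independently with probability $(D-O(b))/(1-q)$. The labels on $M$ are fair coins. Thus
$$|M|=(1+o_{\mathbb P}(1))\,nD,\qquad|T|=(1+o_{\mathbb P}(1))\,nD/2 .$$
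The sets $\mathcal F^*$ and $T$ can differ only on three kinds of comparison.

- Comparisons with $|v_i^\circ|<b$. Their expected number is $O(nb)$.
- Bradley–Terry errors in $M$. Their expected number is $O(n/\kappa)$.
- Flips with $v_iv_i'>0$. Such a flip has probability at most $\sigma(-\kappa|v_i^\circ|)$, so their expected number is $O(n/\kappa)$.

Since $1/\kappa=o(b)$ and $b=o(\Delta)$, we obtain
$$|\mathcal F^*\oplus T|=o_{\mathbb P}(n\Delta),\qquad|\mathcal F^*|=nD/2+o_{\mathbb P}(n\Delta). \tag{10}$$
Because $D\le2\rho-c_1\eta\Delta$, the budget holds with high probability.

*Step 6: symmetry.* Every estimator satisfies
$$|\widehat{\mathcal F}\oplus T|+|\widehat{\mathcal F}\oplus T'|\ge|M|,\qquad\angle(\hat u,\vartheta)+\angle(\hat u,\vartheta')\ge\delta .$$
Swapping the two directions exchanges $T$ and $T'$. Under $Q^\circ$, each of the events
$$\{|\widehat{\mathcal F}\oplus T|\ge|M|/2\},\qquad\{\angle(\hat u,\vartheta)\ge\delta/2\}$$
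therefore has probability at least $\frac12$. By Steps 3 and 4, each has probability at least $\frac12-o(1)$ under the actual law. Combining this with (10) and $\delta\ge(1-\epsilon)\delta^*$ proves (b). ∎

### Proof of Theorem 2

Work on the event of Lemma 3. The direction $\vartheta$ qualifies in step 2 of Algorithm 1, so a qualifying $\hat u$ is chosen. If $\angle(\hat u,\vartheta)>\gamma b$, the two directions would beat each other, which is impossible. Hence $\angle(\hat u,\vartheta)\le\gamma b$, and $|\phi_i^\top\hat u-v_i|\le\gamma b$ for every $i$.

On $G_n$, a flipped comparison has $Y_iv_i\le-b$, so $Y_i\phi_i^\top\hat u\le-(1-\gamma)b$. An unflipped comparison has $Y_iv_i>-(1-2\gamma)b$, so $Y_i\phi_i^\top\hat u>-(1-\gamma)b$. Therefore $\widehat{\mathcal F}=\mathcal F^*$. ∎

### Proof of Corollary 1

Here $\Delta=\rho$ and $J^*$ are constants, so the first display follows from (3). Lemma 1(d) gives $\kappa b^*\ge\frac14\log(n\rho)$. The first term of the maximum is $O(\log n)$, and the second is $O(\log n)$ exactly when $\kappa=O(\sqrt{n\log n})$. The constant for the uniform design follows from (4). ∎

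### Proof of Proposition 1

*The adversary.* Fix a unit vector $a$ at angle $\delta_0$ from $\vartheta$. Take $u_0=a$ and
$$\mathcal F^*=\{i:|v_i|\ge b,\ v_i\,\phi_i^\top a<0\},$$
replacing this by the empty set if it exceeds the budget. Since $b=o(\delta_0)$, with high probability $|\mathcal F^*|\asymp n\delta_0=o(n\rho)$.

Let $E=\{i:|v_i|<b\}$. On the event $G_n$ of Lemma 3, every $i\notin E$ has $Y_i=\operatorname{sign}(\phi_i^\top a)$. Every $i\in E$ has $|\phi_i^\top a|\le b+\delta_0\le2\delta_0$.

Put $d_k=C_2^k\sqrt{b\delta_0}$, with $C_2\ge1$ chosen below, and let $B_k=\{i:|\phi_i^\top a|\le d_k\}$. Since $nd_k\ge nb\to\infty$, Chebyshev's inequality shows that with high probability, for all $k\le k_0$,
$$|E|\le Cnb,\qquad|B_k|\le Cnd_k,\qquad\sum_ie^{-|\phi_i^\top a|/d_k}\le Cnd_k, \tag{11}$$
where $C$ does not depend on $C_2$.

*Induction.* We show that $\theta^{(k)}\ne0$ and $\angle(\theta^{(k)},a)\le d_k$. This holds for $k=0$. Suppose it holds for some $k<k_0$. Every comparison outside $E\cup B_k$ agrees with $\theta^{(k)}$, so it has $w_i^{(k+1)}=1$ by (1).

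Whatever its weight, the loss of comparison $i$ in (2) lies between $0$ and $|\phi_i^\top\theta|+\log2$. The competitor $a/d_k$ is feasible, because $1/d_k\le1/b\le\kappa$. Treating $E$, $B_k$ and the remaining comparisons separately, (11) gives
$$L_n(\theta^{(k+1)};w^{(k+1)})\le Cb\Big(\frac{2\delta_0}{d_k}+1\Big)+Cd_k\le Cd_k,$$
where we used $b\delta_0\le d_k^2$ and $b\le d_k$.

Each $i\notin E\cup B_k$ with $\operatorname{sign}(\phi_i^\top a)\,\phi_i^\top\theta^{(k+1)}\le0$ has loss at least $\log2$. Counting $E\cup B_k$ as well, at most $C_3nd_k$ comparisons satisfy this inequality. Since $d_k\to0$, it follows that $\theta^{(k+1)}\ne0$.

Apply Lemma 2 with separation $0$, $\eta=\frac14$ and $d=2C_3d_k$. It gives $D(a,\theta^{(k+1)}/\|\theta^{(k+1)}\|)<2C_3d_k$. By Lemma 1(b), $\angle(\theta^{(k+1)},a)\le C_2d_k$ for a suitable $C_2$. Only finitely many high-probability events were used, and none depends on the weights.

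*Conclusion.* Since $d_{k_0}=o(\delta_0)$, the triangle inequality gives $\angle(\theta^{(k)},\vartheta)=(1+o(1))\delta_0$. A flip with $w_i^{(k)}<1$ must lie in $B_{k-1}$, which has $o(n\delta_0)$ elements. ∎
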